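# The Serial Depth of Pre-LN Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2025) explain the *curse of depth* by an upper bound on the Jacobian of a Pre-LN Transformer with Gaussian weights. Such a bound does not say how much depth the network uses. We determine this amount, measured as the number of rounds of parallel layer evaluations needed to reproduce the output. At every width $d\ge4$, we remove the first-order term from their bound and show that $O(\log L)$ rounds suffice for $L$ blocks. In the wide limit we find the exact optimal error for every number of rounds. If the output has standard deviation $\bar\sigma_L$, the Jacobian grows as $\bar\sigma_L^{\chi+o(1)}$. For $\chi\le1$ the serial depth is bounded. For $\chi>1$ it equals $(\gamma+o(1))\log\bar\sigma_L^2$, where $\gamma>\chi$ solves $\gamma\log(e\chi/\gamma)=1$. ReLU Transformers are of the first kind and SwiGLU Transformers of the second. With LayerNorm Scaling and a smooth activation, the serial depth at initialization is $(1+o(1))\log\log L$.

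## 1 Introduction

Many late blocks of a large language model can be deleted at little cost (Gromov et al., 2024). Sun et al. (2025) attribute this to Pre-Layer Normalization (Pre-LN). Their main result, Theorem 3.3, concerns centered Gaussian weights and reads

$$\Big\|\frac{\partial y_L}{\partial x_1}\Big\|_{\rm op}\le\prod_{\ell<L}\Big(1+\frac{A}{\sigma_\ell}+\frac{B}{\sigma_\ell^2}\Big),\tag{1}$$

where $\sigma_\ell^2$ is the variance of the residual stream. They interpret a bounded product as wasted depth and a growing product as depth put to use. However, (1) is one-sided, and it describes a derivative rather than the computed function. We replace it by a two-sided law that converts Jacobian growth into an amount of depth.

**Serial Depth.** We allow all layers to be evaluated at once, on inputs of our choice, and count the rounds needed to approximate the output. Layers that do not build on each other can share a round.

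**A Sharper Product Bound.** The term $A/\sigma_\ell$ can be removed from (1). The resulting product also bounds the error after any number of rounds (Theorem 2.4).

**The Exact Law.** For wide networks with softmax attention, we compute the smallest error of any adaptive $k$-round procedure (Theorem 2.5). Our main result, Theorem 2.6, shows that the activation alone decides whether the serial depth is bounded, and it gives the sharp constant when it is not. For gated activations the transition is all-or-nothing: below the threshold, no procedure asymptotically beats the guess zero.

**The Effect of LayerNorm Scaling.** For the remedy proposed by Sun et al., we find the serial depth and the shape of the transition (Theorem 3.1).

## 2 Analysis of Serial Depth

**Preliminaries.** The $n$ tokens are the columns of $X_t\in\mathbb R^{d\times n}$. We write $\|\cdot\|$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The map $N$ (RMSNorm) rescales each nonzero column to unit length. A network with $L$ blocks has $T=2L$ sublayers,

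$$X_{t+1}=X_t+W_t\Psi_t(N(X_t)),\qquad \Psi_t(U)=H_t^{-1/2}\big[\psi_t(A_{t,1}U);\dots;\psi_t(A_{t,H_t}U)\big],\tag{2}$$

for $0\le t<T$. The brackets stack $H_t$ heads or neurons vertically. In block $\ell=\lfloor t/2\rfloor$ we take $\psi_{2\ell}=a_\ell\psi_A$ and $\psi_{2\ell+1}=a_\ell\psi_F$, where

$$\psi_A(Y)=\sqrt{v/p}\;Y_V\,\mathrm{softmax}\big(\beta Y_K^\top Y_Q/\sqrt p\big),\qquad \psi_F(Y)=(\phi(y_1),\dots,\phi(y_n)).$$

For attention, $Y$ stacks $Y_Q,Y_K,Y_V\in\mathbb R^{p\times n}$ and the softmax acts on columns. As in Sun et al., there is no causal mask unless we say so. For the feed-forward network (FFN), the columns $y_i$ have one coordinate, or two for a gated unit.

Standard Pre-LN has gains $a_\ell=1$. Other positive gains produce other rates of variance growth. Put

$$V_\ell=1+\sum_{j<\ell}a_j^2,\qquad h_\ell=a_\ell^2/V_\ell,\qquad J=\partial X_T/\partial X_0 .$$

### 2.1 Pre-LN Transformers of Any Width

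**Assumption 2.1.**

- The entries of $X_0$ and $W_t$ are $\mathcal N(0,1/d)$, those of $A_{t,h}$ are $\mathcal N(0,1)$, and all are independent.
- We have $H_t\asymp d$, while $n$, $p$, $v>0$, $\beta\ge0$ and $\phi$ are fixed.
- The function $\phi$ is locally Lipschitz, not affine, and $C^1$ outside a closed null set, with polynomially bounded gradient.
- The gains satisfy $V_\ell\to\infty$ and $h_\ell\to0$.

Other initialization variances are absorbed into $v,\beta,\phi$. We assume nothing about the hidden states. In our units, the variance of a token is its squared length. Let $\sigma_t$ be the smallest column length of $X_t$.

**Lemma 2.2.** *If $a_\ell\equiv1$ and $d\ge4$, then $\mathbb E\sigma_t^2\le C(t+1)$ and $\mathbb E\sigma_t^{-2}\le C/(t+1)$, with $C$ independent of $d$ and $t$.*

**Definition 2.3.** A *$k$-round procedure* is given $X_0$ and all $A_{t,h}$. In each round it submits a batch of queries $(t,z)$ and receives the vectors $W_tz$. It may use randomness and unlimited computation, and it finally outputs $\hat X$. Let $\mathrm{err}_{d,m}(L,k)$ be the infimum of $\mathbb E\|X_T-\hat X\|^2/\mathbb E\|X_T\|^2$ over procedures making at most $m$ queries.

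Evaluating a sublayer on any input costs $n$ queries. The definition therefore covers skipping, reordering, repeating and parallelizing layers. One example is Picard iteration:

$$X^0_t=X_0,\qquad X_t^{k+1}=X_0+\sum_{u<t}W_u\Psi_u(N(X_u^k)).$$

**Theorem 2.4.** *Let $a_\ell\equiv1$ and $d\ge4$, with or without a causal mask. There is $B$, independent of $d$ and $L$, such that for all $z>0$,*

$$\mathbb E\,\frac{\|J\|^2/(nd)}{\prod_{t<T}(1+B/\sigma_t^2)}\le1,\qquad \mathbb E\,\frac{\sum_{k\ge0}z^k\|X_T-X_T^k\|^2}{\prod_{t<T}(1+zB/\sigma_t^2)}\le BT.$$

*In particular, for $\varepsilon,\delta\in(0,1)$ and $k\ge C_\delta\log(2L/\varepsilon)$, we have $\|X_T-X_T^k\|^2\le\varepsilon\|X_T\|^2$ with probability at least $1-\delta$.*

When $\sigma_\ell^2\asymp\ell$, the right side of (1) is $\exp\Theta(\sqrt L)$. (The derivation of the linear rate in Sun et al. substitutes $\sigma_\ell=\ell$.) The product in Theorem 2.4 is polynomial in $L$. The proofs are in Appendices A.1 and A.2.

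### 2.2 Wide Pre-LN Transformers

Let $0\preceq C\preceq R$ be $n\times n$ matrices. Let $Y_0,Y_1$ be independent matrices with independent centered Gaussian rows of covariances $C$ and $R-C$. Define

$$K_\psi(R,C)=\mathbb E\big[\bar\psi(Y_0)^\top\bar\psi(Y_0)\big],\qquad \bar\psi(y)=\mathbb E\,\psi(y+Y_1).\tag{3}$$

Start from $Q_0=C_0^k=C_t^0=I$. With $\Sigma_t=\mathrm{diag}(Q_t)^{1/2}$ and $R_t=\Sigma_t^{-1}Q_t\Sigma_t^{-1}$, set

$$Q_{t+1}=Q_t+K_{\psi_t}(R_t,R_t),\qquad C_{t+1}^{k+1}=C_t^{k+1}+K_{\psi_t}\big(R_t,\Sigma_t^{-1}C_t^k\Sigma_t^{-1}\big).\tag{4}$$

**Theorem 2.5.** *Fix $L$ and $k$, and let $nkT\le m=o(d)$. With or without a causal mask,*

$$\lim_{d\to\infty}\mathrm{err}_{d,m}(L,k)=\mathrm{err}(L,k):=1-\operatorname{tr}C_T^k/\operatorname{tr}Q_T .$$

The budget cannot be raised to $O(d)$, since that many queries reveal all weights in one round.

Define the *serial depth* and the output variance by

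$$D_\varepsilon(L)=\min\{k:\mathrm{err}(L,k)\le\varepsilon\},\qquad \bar\sigma_L^2=\operatorname{tr}Q_T/n .$$

Let $\mathcal J_L$ be the limit in probability, as $d\to\infty$, of $\|J\dot X_0\|/\|\dot X_0\|$, where $\dot X_0$ is an independent copy of $X_0$. For a standard Gaussian $g$, put

$$w=\mathbb E\phi(g)^2,\qquad s=\mathbb E|\nabla\phi(g)|^2.$$

**Theorem 2.6 (main result).** *We have $\bar\sigma_L^2\asymp V_L$. There is $\chi>0$, independent of the gains, with $\mathcal J_L=\bar\sigma_L^{\chi+o(1)}$ as $L\to\infty$. Moreover:*

1. *If $s\le w$, then $\chi=(v+s)/(v+w)\le1$, and $\sup_LD_\varepsilon(L)<\infty$ for every $\varepsilon>0$.*

2. *If $s>w$, then $\chi>1$. Let $\gamma>\chi$ solve $\gamma\log(e\chi/\gamma)=1$. There is $\varepsilon_*\in(0,1]$ such that*
$$\mathrm{err}\big(L,\lfloor c\log\bar\sigma_L^2\rfloor\big)\longrightarrow\begin{cases}\varepsilon_*,&0<c<\gamma,\\0,&c>\gamma.\end{cases}$$
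*Hence $D_\varepsilon(L)=(\gamma+o(1))\log\bar\sigma_L^2$ for $0<\varepsilon<\varepsilon_*$. If $\mathbb E\phi(g)=0$, then $\varepsilon_*=1$.*

*With a causal mask, $D_\varepsilon(L)$ is bounded if $s\le w$. If $s>w$, it is $\Theta(\log\bar\sigma_L^2)$ for all small $\varepsilon$.*

The exponent $\chi$ is the top eigenvalue of a $2\times2$ matrix of Gaussian integrals, given in Appendix A.5. For one token it is $(v+s)/(v+w)$. The proofs are in Appendices A.3–A.5.

The theorem has three consequences.

- **A growing Jacobian does not certify the use of depth.** ReLU has $s=w$. A standard ReLU Transformer has $\mathcal J_L=L^{1/2+o(1)}$, yet its serial depth is bounded.
- **Gated networks need $\gamma\log L$ rounds.** A unit $\phi(y)=y_1\varphi(y_2)$, such as SwiGLU, has mean zero and $s=w+\mathbb E\varphi'(g)^2>w$. For one token, $\phi=y_1y_2$ and $v\to0$, we get $\gamma\to4.311\ldots$, the height constant of random binary search trees (Devroye, 1986).
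- **Variance growth is not itself the obstruction.** If $s>w$ and the gains give $V_L=\exp(L^\alpha)$ with $0<\alpha<1$, then $D_\varepsilon(L)\sim\gamma L^\alpha$.

## 3 LayerNorm Scaling

LayerNorm Scaling (LNS) divides the output of each normalization by the square root of the block number. In our notation, it takes $\psi_t(Y)$ to be $\psi_A(Y/\sqrt{\ell+1})$ or $\psi_F(Y/\sqrt{\ell+1})$. Theorem 2.5 and its proof apply unchanged. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *Suppose also that $\phi(0)=0$ and that $\phi$ is $C^2$ with polynomially bounded second derivatives. Under LNS, $\bar\sigma_L^2\sim(v+|\nabla\phi(0)|^2)\log L$, and uniformly in $k\ge0$,*

$$\mathrm{err}(L,k)=1-\Phi\Big(\frac{k-\log\log L}{\sqrt{\log\log L}}\Big)+o(1).$$

The proof is in Appendix A.6. For SwiGLU, LNS lowers the serial depth at initialization from $\gamma\log L$ to $\log\log L$. This is compatible with the training improvements reported by Sun et al., but it shows that they do not come from a larger asymptotic serial depth in the Gaussian model.

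## 4 Related Work

**Signal Propagation.** Linear variance growth under Pre-LN is well known (Xiong et al., 2020). Power laws for the averaged Jacobian appear in Doshi et al. (2023), and Alekseev (2026) derives them for Transformers under a uniform-attention approximation. Scardala et al. (2027) compute Lyapunov exponents and clustering thresholds in a continuous-depth model. Comparing $s$ with $w$ is the order–chaos criterion of Poole et al. (2016). We claim neither the power law nor this criterion as new. Our contribution is their exact relation to serial depth.

**Effective Depth and Parallel Evaluation.** Veit et al. (2016) and Dherin and Munn (2025) expand residual networks into paths of different lengths. Gahtan et al. (2026) measure effective depth by representation similarity. Brown-Cohen et al. (2026) define serial depth through circuits. Song et al. (2021) evaluate layers in parallel by fixed-point iteration. Closest in spirit, Gonzalez et al. (2025) relate the conditioning of parallel Newton evaluation to the Lyapunov exponent. We know of no earlier result giving the optimal error or the sharp number of rounds for Transformers.

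**Techniques.** Gaussian conditioning on adaptive queries follows Bolthausen (2014). Theorem 2.5 is modeled on the optimality of Bayesian message passing among first-order methods (Celentano et al., 2020). Liang and Tran-Bach (2022) connect compositional kernels to branching processes. Appendix A.5 adapts the classical principle that a monotone concave recursion spreads at the speed of its linearization (Weinberger, 1982).

## 5 Conclusion

At initialization, the curse of depth has an exact size. A wide standard Pre-LN Transformer with $L$ blocks has serial depth either $O(1)$ or $(\gamma+o(1))\log L$. The activation selects the case, and the Jacobian exponent determines $\gamma$.

## Appendix A: Proofs

Both $\psi_A$ and $\psi_F$ satisfy

$$\|\psi(Y)-\psi(Y')\|\le C(1+\|Y\|+\|Y'\|)^C\|Y-Y'\|.\tag{5}$$

Both are almost surely $C^1$ near a Gaussian $Y$ whose row covariance has unit diagonal. For a fixed matrix $Z$, the product $W_tZ$ is centered and $\mathbb E\|W_tZ\|^2=\|Z\|^2$. We write $A_t$ for the stack of the $A_{t,h}$.

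### A.1 Proof of Lemma 2.2

Fix a token $x_t$. Given the past and $A_u$, its increment in sublayer $u$ is $\mathcal N(0,r_u^2I/d)$, where $r_u$ is the length of its column of $\Psi_u$. By (5), $\mathbb Er_u^2\le C$, which gives the first claim.

In an FFN sublayer, $r_u^2$ is an average of independent copies of $\phi(g)^2$. The law of that increment therefore does not depend on the past. Let $S_u$ be a sum of independent copies of the FFN increments in sublayers $u,\dots,t-1$, and put $f_u(x)=\mathbb E|x+S_u|^{-2}$.

For $d\ge4$, the function $|x|^{-2}$ is superharmonic, so adding an isotropic Gaussian cannot increase the mean of $f_u$. Thus $f_u(x_u)$ is a supermartingale, and

$$\mathbb E|x_t|^{-2}\le\mathbb Ef_0(x_0)=\frac d{d-2}\,\mathbb E\Big(1+\sum_{u<t,\ u\text{ odd}}r_u^2\Big)^{-1}.$$

The $\lfloor t/2\rfloor$ summands are independent, with mean $w>0$ and bounded variance. By Chebyshev's inequality, the right side is at most $C/(t+1)$. Sum over the tokens. ∎

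### A.2 Proof of Theorem 2.4

Let $U,U'$ have columns of length at most one. By (5) and Cauchy–Schwarz,

$$\mathbb E\|\Psi_t(U)\|^2\le C,\qquad\mathbb E\|\Psi_t(U)-\Psi_t(U')\|^2\le C\|U-U'\|^2,$$

and likewise for directional derivatives. Also, $|N(x)-N(y)|\le2|x-y|/|x|$ for every $y$.

Let $\mathbb E_t$ condition on $X_0$ and the sublayers before $t$. Cross terms vanish because $W_t$ is centered. Hence $J_t=\partial X_t/\partial X_0$ satisfies

$$\mathbb E_t\|J_{t+1}\|^2\le(1+B/\sigma_t^2)\|J_t\|^2,\qquad \|J_0\|^2=nd.$$

The error $\Delta_t^k=X_t-X_t^k$ depends only on $X_0$ and the sublayers before $t$, and it vanishes for $k\ge t$. The same computation gives

$$\mathbb E_t\|\Delta_{t+1}^0\|^2\le\|\Delta_t^0\|^2+B,\qquad\mathbb E_t\|\Delta_{t+1}^{k+1}\|^2\le\|\Delta_t^{k+1}\|^2+B\sigma_t^{-2}\|\Delta_t^k\|^2.$$

So $S_t=\sum_kz^k\|\Delta_t^k\|^2$ obeys $\mathbb E_tS_{t+1}\le(1+zB/\sigma_t^2)S_t+B$. Dividing by the predictable products and iterating proves both inequalities.

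Now take $z=e$. By Markov's inequality and Lemma 2.2, with probability at least $1-\delta$,

$$\sum_{t<T}\sigma_t^{-2}\le C\delta^{-1}\log(T+1),\qquad S_T\le3BT\delta^{-1}e^{eB\sum_{t<T}\sigma_t^{-2}},\qquad\|X_T\|^2\ge\delta T/C.$$

Since $\|\Delta_T^k\|^2\le e^{-k}S_T$, the last claim follows. ∎

### A.3 Two Auxiliary Lemmas

Let $\kappa(c)=\mathbb E\phi(g)\phi(g')$, where $g,g'$ are standard Gaussians with correlation $c$. The Hermite expansion gives $\kappa(c)=\sum_j\kappa_jc^j$ with $\kappa_j\ge0$, $\kappa(1)=w$ and $\kappa'(1)=s$. Since $\phi$ is not affine, $\kappa_{j_0}>0$ for some $j_0\ge2$. If $R$ has unit diagonal, then $K_{\psi_F}(R,C)=\kappa[C]$, with $\kappa$ applied entrywise.

For $0\preceq E\preceq R$, define

$$\Gamma_\psi(R,E)=K_\psi(R,R)-K_\psi(R,R-E),\qquad\mathcal T_\psi(R)E=\mathbb E\big[\psi'(Y)[Z]^\top\psi'(Y)[Z]\big].$$

Here $Y,Z$ are independent Gaussians with row covariances $R,E$. The second formula makes sense for every $E\succeq0$. It is linear in $E$ and preserves positivity. We write $\circ$ for the entrywise product.

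**Lemma A.1.**

(a) *For continuous, polynomially bounded $\psi$, the maps $K_\psi$ and $\Gamma_\psi$ are continuous, positive semidefinite, and nondecreasing in their second argument.*

*For $\psi\in\{\psi_A,\psi_F\}$ and $R$ with unit diagonal, the following also hold.*

(b) *$\mathcal T_\psi(R)$ is continuous in $R$, and $\Gamma_\psi(R,E)=\mathcal T_\psi(R)E+o(\|E\|)$ uniformly in $R$.*

(c) *For $0<\lambda<1$, we have $\Gamma_\psi(R,\lambda E)\succeq\lambda\Gamma_\psi(R,E)$. For $\psi_F$, the difference dominates a positive multiple of $E^{\circ j_0}$.*

(d) *$\Gamma_\psi(R,E)\preceq\mathcal T_\psi(R)E$.*

*Proof.* (a) Write each Gaussian as a standard one times the square root of its covariance. Continuity then follows by dominated convergence. Monotonicity is the conditional Jensen inequality applied to (3).

(b) Let $M$ have row covariance $R-E/2$ and be independent of $Z$. Then $\Gamma_\psi(R,E)=\frac12\mathbb E[\zeta^\top\zeta]$, where $\zeta=\psi(M+Z/\sqrt2)-\psi(M-Z/\sqrt2)$. Consider any sequence along which $E\to0$ while $R$ and $E/\|E\|$ converge. Almost sure local $C^1$ regularity and (5) let us pass to the limit in $\Gamma_\psi/\|E\|$. Compactness gives uniformity. Continuity of $\mathcal T_\psi$ follows in the same way.

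(c) Put $C=R-E$. Conditionally on $Y_0$, expand $\psi(Y_0+Y_1)$ in Hermite polynomials of $Y_1$. Mehler's formula gives $K_\psi(R,C+uE)=\sum_ju^jM_j$ with $M_j\succeq0$. With $u=1-\lambda$, the difference in (c) equals $\sum_{j\ge2}(u-u^j)M_j$. For $\psi_F$, expanding $\kappa[C+uE]$ and using the Schur product theorem gives $M_{j_0}\succeq\kappa_{j_0}E^{\circ j_0}$.

(d) Divide (c) by $\lambda$, let $\lambda\to0$, and use (b). ∎

By (a) and induction, $0\preceq C_t^k\preceq Q_t$, so (4) is well defined.

**Lemma A.2.** *Let $X,U$ have $d$ rows and a fixed number of columns, and be independent of $(A_t,W_t)$. Suppose their Gram matrices converge in probability to constants $G,G'$. Let $\xi$ be polynomially bounded and almost surely continuous at a Gaussian $Y$ with row covariance $G'$. Build $\Xi$ from $\xi$ as in (2). Then the Gram matrix of $X+W_t\Xi(U)$ converges in probability to $G+\mathbb E\xi(Y)^\top\xi(Y)$.*

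*Proof.* Given $U$, the matrix $\Xi^\top\Xi$ is an average of $H_t$ independent terms. Their mean converges in probability to $\mathbb E\xi(Y)^\top\xi(Y)$, and their variance is bounded in probability. Given $X$ and $\Xi$, the entries of $X^\top W_t\Xi$ and $\Xi^\top(W_t^\top W_t-I)\Xi$ are centered with variance $O_P(1/d)$. Apply Chebyshev's inequality. ∎

In particular, $X_t^\top X_t\to Q_t$ in probability. The expectations also converge, because $\mathbb E\|X_t\|^4$ is bounded in $d$.

### A.4 Proof of Theorem 2.5

Constants in this section may depend on $L$ and $k$, but not on $d$ or the procedure.

#### A.4.1 An optimal procedure

Let $\bar\psi_t^k$ be the smoothed function in (3) for $\psi_t$ and the pair $(R_t,\Sigma_t^{-1}C_t^k\Sigma_t^{-1})$. Build $\bar\Psi_t^k$ from it, and set

$$\hat X_t^0=X_0,\qquad\hat X_t^{k+1}=X_0+\sum_{u<t}W_u\bar\Psi_u^k(\hat X_u^k\Sigma_u^{-1}).$$

Each round uses $nT$ queries. Note that $\mathbb E\psi(Y_0+Y_1)^\top\bar\psi(Y_0)=K_\psi(R,C)$. Lemma A.2 and induction on $t$ therefore show that $X_t^\top\hat X_t^k$ and $(\hat X_t^k)^\top\hat X_t^k$ both converge to $C_t^k$. Hence $\|X_T-\hat X_T^k\|^2\to\operatorname{tr}(Q_T-C_T^k)$ in probability. Projecting the output onto the ball of radius $1+\sqrt{\operatorname{tr}Q_T}$ gives convergence in mean.

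#### A.4.2 The lower bound

**Step 1: Truncation.** In (2), replace $N(X_t)$ by $X_t\Sigma_t^{-1}$, and precompose $\psi_t$ with projection onto a ball of radius $M$. Call the new states $\tilde X_t$. Apply Lemma A.2 to the pair $(X_t,\tilde X_t)$, and then use dominated convergence and induction on $t$. This gives

$$\lim_{M\to\infty}\lim_{d\to\infty}\mathbb E\|X_T-\tilde X_T\|^2=0.$$

The recursion (4), run with the truncated functions and the original $\Sigma_t$, converges to the original one as $M\to\infty$. The queries and answers are unaffected by the truncation. It therefore suffices to prove the lower bound for the truncated network. We drop the tildes, so each $\psi_t$ is now bounded and Lipschitz. Write $Z_t=\Psi_t(X_t\Sigma_t^{-1})$.

**Step 2: Conditioning.** By orthogonalizing and adding queries, we may assume that each round makes exactly $m$ queries to each $W_t$, and that all queries to one matrix are orthonormal.

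Let $\mathcal F_j$ be the information after $j$ rounds, including $X_0$, all $A_t$ and the random seed. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. Let $\Pi_t^j$ project onto the span of the queries made to $W_t$ in those rounds. Then $\Pi_t^{j+1}$ is $\mathcal F_j$-measurable.

Each new query reveals a fresh column of a rotated Gaussian matrix. Induction on the queries gives two facts:

- The answers are i.i.d. $\mathcal N(0,I/d)$ and independent of $\mathcal F_0$.
- Given $\mathcal F_j$, the $W_t$ are independent. They are distributed as $W_t'=W_t\Pi_t^j+\tilde W_t(I-\Pi_t^j)$, where the $\tilde W_t$ are fresh Gaussian matrices.

Let $X_t',Z_t'$ be computed with the weights $W'$. Given $\mathcal F_j$, they are independent copies of $X_t,Z_t$.

**Step 3: No direction carries much uncertainty.** Since $Z_t$ is bounded, the derivatives of $X_t$ and $Z_t$ with respect to $(W_u)_u$ have operator norm at most

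$$\Lambda=C\prod_{u<T}(1+\|W_u\|_{\rm op})(1+H_u^{-1/2}\|A_u\|_{\rm op}).$$

As $H_u\asymp d$, we have $\mathbb E\Lambda^2\le C$. By the Gaussian Poincaré inequality, every unit linear functional of $X_t$ or $Z_t$ has conditional variance at most $\mathbb E_j\Lambda^2/d$. Summing over a basis of the range of $\Pi_t^{j+1}$ gives

$$\mathbb E\|\Pi_t^{j+1}(Z_t-\mathbb E_jZ_t)\|^2\le Cm/d\to0.\tag{6}$$

Similarly, each entry of $X_t^\top X_t'$ has conditional variance at most $2\,\mathbb E_j\Lambda^2\,\mathbb E_j\|X_t\|^2/d$. Therefore

$$X_t^\top X_t'=\hat C_t^j+o_P(1),\qquad\hat C_t^j:=(\mathbb E_jX_t)^\top\mathbb E_jX_t.\tag{7}$$

**Step 4: A uniform law of large numbers.** The pair $(X_t,X_t')$ may depend on $A_t$ through the queries, so Lemma A.2 does not apply to it. Instead, regard the two forward passes as $n$ further orthonormal queries to each $W_u$ and each $\tilde W_u$. Let $\mathcal S$ be the span of the columns of $X_0$ and of all answers. It contains the columns of $X_t$ and $X_t'$, and it has dimension $o(d)$. By Step 2, it is independent of $A_t$.

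For fixed $U,U'$, the matrix $\Psi_t(U)^\top\Psi_t(U')$ is an average of $H_t$ bounded independent terms. By Hoeffding's inequality, it deviates from its mean by more than $\delta$ with probability at most $Ce^{-c\delta^2d}$.

Pairs of bounded norm with columns in $\mathcal S$ have a $\delta$-net of size $e^{o(d)}$. The average is $O_P(1)$-Lipschitz in $(U,U')$, and its mean is $O(1)$-Lipschitz. So the deviation tends to zero in probability, uniformly over these pairs. The mean is a continuous function of the joint Gram matrix of $(U,U')$.

**Step 5: Induction on rounds.** We show that $\hat C_t^j\preceq C_t^j+o_P(1)I$ for all $t$. For $j=0$ this holds because $\mathbb E_0X_t=X_0$.

Assume it for $j$. The Gram matrices of $X_t$ and $X_t'$ tend to $Q_t$. By (7) and compactness, $X_t^\top X_t'$ is within $o_P(1)$ of some $C$ with $0\preceq C\preceq C_t^j$. Step 4 then gives

$$Z_t^\top Z_t'=K_{\psi_t}(R_t,\Sigma_t^{-1}C\Sigma_t^{-1})+o_P(1).$$

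These matrices are bounded, so we may apply $\mathbb E_j$. Lemma A.1(a) yields

$$(\mathbb E_jZ_t)^\top\mathbb E_jZ_t\preceq K_{\psi_t}(R_t,\Sigma_t^{-1}C_t^j\Sigma_t^{-1})+o_P(1)I.\tag{8}$$

Given $\mathcal F_{j+1}$, the matrix $Z_u$ is a function of $W_0,\dots,W_{u-1}$, so it is independent of $W_u$. Hence

$$\mathbb E_{j+1}X_t=X_0+\sum_{u<t}W_u\Pi_u^{j+1}\mathbb E_{j+1}Z_u.$$

The columns of $X_0$ and the answers form an i.i.d. Gaussian matrix with $o(d)$ columns. All its singular values tend to one in probability. Combining this with (6),

$$\hat C_t^{j+1}=I+\sum_{u<t}(\mathbb E_jZ_u)^\top\Pi_u^{j+1}\mathbb E_jZ_u+o_P(1).$$

Now $\Pi_u^{j+1}\preceq I$, (8) and (4) complete the induction.

Finally, every $k$-round output satisfies $\mathbb E\|X_T-\hat X\|^2\ge\mathbb E\|X_T\|^2-\mathbb E\operatorname{tr}\hat C_T^k$. The trace is at most $\mathbb E_k\|X_T\|^2$, so it is uniformly integrable. The lower limit of the error is therefore at least $\operatorname{tr}(Q_T-C_T^k)$. ∎

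### A.5 Proof of Theorem 2.6

Put $E_t^k=Q_t-C_t^k$ and $\bar E_t^k=\Sigma_t^{-1}E_t^k\Sigma_t^{-1}$. Then

$$E_t^0=Q_t-I,\qquad E_{t+1}^{k+1}=E_t^{k+1}+\Gamma_{\psi_t}(R_t,\bar E_t^k).\tag{9}$$

By induction, $E_t^k$ is nondecreasing in $t$, nonincreasing in $k$, and zero for $k\ge t$. Since $h_\ell\to0$, we have $\sum_{\ell<L}h_\ell\sim\log V_L$.

#### A.5.1 Limiting token correlations

Let $\pi_i$ be column $i$ of the softmax matrix. Then $K_{\psi_A}(R,R)_{ij}=v\,\mathbb E\pi_i^\top R\pi_j$. It follows that all entries of $Q_t$ are nonnegative. Block $\ell$ adds between $wa_\ell^2$ and $(v+w)a_\ell^2$ to each diagonal entry. Thus $(Q_t)_{ii}\asymp V_\ell$.

*Suppose $s\le w$, with or without a mask.* Let $\rho=\liminf_t\min_{ij}(R_t)_{ij}$. Every token attends to the first, so compactness gives $\mathbb E\pi_{i1}\pi_{j1}\ge c_0>0$ for all $R,i,j$. Averaging the increments in (4) yields

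$$(v+w)\rho\ge v\rho+vc_0(1-\rho)+\kappa(\rho).$$

By convexity, $\kappa(\rho)\ge w-s(1-\rho)\ge w\rho$. Hence $\rho=1$, that is, $R_t\to\mathbf{11}^\top$.

*Suppose there is no mask, and $s$ is arbitrary.* By permutation symmetry, $Q_t=q_tR(\rho_t)$, where $R(\rho)=(1-\rho)I+\rho\mathbf{11}^\top$. For $n=1$, take $\rho_t=1$. For $n\ge2$, write $K=K_{\psi_A}+K_{\psi_F}$. Then

$$\rho_{2\ell+2}-\rho_{2\ell}=\frac{a_\ell^2}{q_{2\ell}}\big(F(\rho_{2\ell})+o(1)\big),\qquad F(\rho)=K(R(\rho),R(\rho))_{12}-\rho K(R(\rho),R(\rho))_{11}.$$

The function $F$ is continuous on $[0,1]$, and $F(0)\ge vc_0>0$. It is real analytic on $(0,1)$, because there $K$ is an integral against a nondegenerate Gaussian density. So $F$ vanishes on no interval.

If $\rho_t$ did not converge, it would cross some point with $F\ne0$ infinitely often in both directions. This is impossible, since the steps tend to zero and eventually have one sign near that point. Thus $\rho_t\to\rho$.

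In both cases, $R_t$ has a limit $R$. Moreover $(Q_t)_{ii}\sim\bar qV_\ell$, where $K(R,R)=\bar qR$. The limit does not depend on the gains. This is clear in the first case. In the second, we check it in A.5.7, where it is not needed for anything else. Define

$$\Gamma=\bar q^{-1}(\Gamma_{\psi_A}+\Gamma_{\psi_F})(R,\cdot),\qquad\mathcal T=\bar q^{-1}(\mathcal T_{\psi_A}+\mathcal T_{\psi_F})(R).$$

Averaging (9) with weights $a_\ell^2$ shows, by induction on $k$, that $\bar E_t^k\to\Gamma^k(R)$ for each fixed $k$. These iterates decrease to a fixed point $E_*$ of $\Gamma$. Set $\varepsilon_*=\operatorname{tr}E_*/n$.

The attention output has mean zero. So if $\mathbb E\phi(g)=0$, then $K(R,0)=0$ and $\Gamma(R)=R$, which gives $\varepsilon_*=1$.

#### A.5.2 Bounded depth when $s\le w$

Here $R=\mathbf{11}^\top$, so $E_*=x\mathbf{11}^\top$ for some $x\in[0,1]$. On equal tokens, attention returns $\sqrt{v/p}\,Y_V$. The fixed-point equation becomes

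$$(v+w)x=vx+\kappa(1)-\kappa(1-x).$$

For $x>0$, strict convexity makes the right side smaller than $(v+s)x$. So $x=0$. Some fixed $k$ therefore has $\mathrm{err}(L,k)\le\varepsilon$ for all large $L$. For the remaining $L$, use $D_\varepsilon(L)\le2L$.

#### A.5.3 The exponent

Assume there is no mask, and let $P=\mathbf{11}^\top/n$. All matrices below have the form $E=[E]_1P+[E]_2(I-P)$. On them, $\preceq$ is the coordinatewise order, and $\mathcal T$ is a nonnegative $2\times2$ matrix. For $n=1$, omit the second coordinate. Let $\chi$ be the top eigenvalue of $\mathcal T$.

*If $\rho=1$,* the value vectors coincide, so the derivative of the softmax contributes nothing. Then $\mathcal TE=(vPEP+sE)/(v+w)$ and $\chi=(v+s)/(v+w)$. Put $\Omega_-=P$ and $\Omega_+=I$.

*If $\rho<1$,* then

$$\mathcal T_{\psi_F}(R)E=\kappa'(\rho)E+(\kappa'(1)-\kappa'(\rho))\,\mathrm{diag}(E),$$

so all entries of $\mathcal T$ are positive. Let $\Omega_-=\Omega_+\succ0$ be its Perron eigenvector.

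We claim that $\chi>1$ in this case. Take $E=(1-\rho)(I-P)$. Then $R-E$ is a multiple of $P$, so $Y_0$ in (3) has equal columns. By symmetry, so does $\bar\psi(Y_0)$. Hence $[K(R,R-E)]_2=0$ and $[\Gamma(E)]_2=[E]_2$. Lemma A.1(d) gives $\mathcal T_{22}\ge1$, and positivity of the entries gives $\chi>1$.

Together with A.5.1, this shows that $\chi>1$ exactly when $s>w$.

In both cases, $\mathcal T\Omega_-=\chi\Omega_-$ and $\mathcal T\Omega_+\preceq\chi\Omega_+$. For $E\succeq0$, define

$$\mu(E)=\max\{x:x\Omega_-\preceq E\},\qquad\nu(E)=\min\{x:E\preceq x\Omega_+\}.$$

Both are continuous, monotone and homogeneous. The first is superadditive and the second subadditive. Also $\mu\le C\operatorname{tr}$, $\nu\asymp\operatorname{tr}$, and $\mu(R)>0$.

Apply Lemma A.2 jointly to $X_t$ and its directional derivative $\dot X_t$. By induction, $X_t^\top\dot X_t\to0$ and $\dot X_t^\top\dot X_t\to G_t$, where

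$$G_0=I,\qquad G_{t+1}=G_t+\mathcal T_{\psi_t}(R_t)G_t/q_t.$$

Fix $0<\chi_-<\chi<\chi_+$. For large $\ell$,

$$\mu(G_{2\ell+2})\ge(1+\chi_-h_\ell)\mu(G_{2\ell}),\qquad(1-\chi_+h_\ell)\nu(G_{2\ell+2})\le\nu(G_{2\ell}).$$

Hence $\mathcal J_L^2=\operatorname{tr}G_T/n=V_L^{\chi+o(1)}$.

#### A.5.4 The upper bound when $s>w$

The function $c\log(e\chi/c)$ equals $\chi>1$ at $c=\chi$ and then decreases to $-\infty$. So $\gamma$ is well defined. Since $\log\bar\sigma_L^2=\log V_L+O(1)$ and the error is monotone in $k$, we may work with $k_L=\lfloor c\log V_L\rfloor$.

Let $c>\gamma$. Choose $\chi_+\in(\chi,c)$ with $c\log(e\chi_+/c)<1$, and put $g_\ell^k=\nu(E_{2\ell}^k)$. By (9) and Lemma A.1(d), for large $\ell$ and all $k$,

$$g_{\ell+1}^0\le g_\ell^0+Ch_\ell V_\ell,\qquad g_{\ell+1}^{k+1}\le g_\ell^{k+1}+\chi_+h_\ell\,g_{\ell+1}^k.\tag{10}$$

Set $z=c/\chi_+$ and $S_\ell=CV_\ell/(c-1)+\sum_kz^kg_\ell^k$. The sum is finite. From (10), $S_{\ell+1}-S_\ell\le ch_\ell S_{\ell+1}$, so $S_L\le V_L^{c+o(1)}$. Therefore

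$$g_L^{k_L}/V_L\le V_L^{c\log(e\chi_+/c)-1+o(1)}\to0.$$

#### A.5.5 The lower bound when $s>w$

Let $0<c<\gamma$. Choose $c'\in(\max\{c,\chi\},\gamma)$, and then $\chi_-\in(1,\chi)$ with $c'\log(e\chi_-/c')>1$. Put $f_\ell^k=\mu(E_{2\ell}^k)$.

There is $\eta>0$ such that, for large $\ell$ and all $k$,

$$f_{\ell+1}^{k+1}\ge f_\ell^{k+1}+\chi_-h_\ell\min\{f_\ell^k,\eta V_\ell\}.\tag{11}$$

To see this, call the minimum $x$. In both sublayers of block $\ell$, we have $\bar E_t^k\succeq x\Omega_-/q_t$. By Lemma A.1(a,b), the sum of the two increments in (9) dominates a positive semidefinite matrix $h_\ell x(\chi\Omega_-+o(1))$. The $o(1)$ tends to zero as $\eta\to0$ and $\ell\to\infty$, uniformly in $k$. Applying $\mu$ gives (11).

**A positive error survives.** For $b>1$, put $j=\lceil c'\log b\rceil$. By Stirling's formula, as $b\to\infty$,

$$(\chi_-\log b)^j/j!=b^{c'\log(e\chi_-/c')+o(1)}.$$

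Fix $b$ so large that this exceeds $b$.

Starting from an index $\ell_0$, let $\ell_{i+1}$ be the first index with $V_{\ell_{i+1}}\ge bV_{\ell_i}$. Write $e_a$ for the elementary symmetric polynomial of degree $a$. As $\ell_i\to\infty$, the condition $h_\ell\to0$ gives

$$V_{\ell_{i+1}}/V_{\ell_i}\to b,\qquad e_j(h_{\ell_i},\dots,h_{\ell_{i+1}-1})\to(\log b)^j/j!.$$

So we can choose $\ell_0$ large enough that (11) holds from $\ell_0$ on, that $f_{\ell_0}^0>0$, and that for all $i$,

$$V_{\ell_{i+1}}/V_{\ell_i}\le\min\{2b,\ \chi_-^je_j(h_{\ell_i},\dots,h_{\ell_{i+1}-1})\}.$$

Pick $\theta>0$ with $\theta(2b)^{\chi_-}\le\eta$ and $f_{\ell_0}^0\ge\theta V_{\ell_0}$.

Suppose $f_{\ell_i}^k\ge\theta V_{\ell_i}$. Induction on $\ell$ using (11) gives

$$f_\ell^{k+a}\ge\theta V_{\ell_i}\chi_-^a\,e_a(h_{\ell_i},\dots,h_{\ell-1})\qquad(a\ge0,\ \ell_i\le\ell\le\ell_{i+1}).$$

Indeed, the right side solves the linear version of (11). It never exceeds the cap $\eta V_\ell$, because

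$$\chi_-^ae_a\le\prod(1+\chi_-h)\le\prod(1+h)^{\chi_-}\le(2b)^{\chi_-}.$$

Taking $a=j$ gives $f_{\ell_{i+1}}^{k+j}\ge\theta V_{\ell_{i+1}}$. Consequently, $f_L^{ij}\ge\theta V_L/(2b)$ for $\ell_i\le L<\ell_{i+1}$. Here $ij\ge(c'-o(1))\log V_L$, so

$$\liminf_Lf_L^{k_L+a}/V_L\ge\theta/(2b)\qquad\text{for every fixed }a\ge0.\tag{12}$$

**The surviving error is $\varepsilon_*$.** Let $M_a$ be the coordinatewise lower limit of $\bar E_{2L}^{k_L+a}$ as $L\to\infty$. The $M_a$ decrease to a matrix $M$. By (12), $\mu(M)>0$. Since $k_L\to\infty$, the upper limit of $\bar E_{2L}^{k_L}$ is at most $E_*$. It remains to prove $M\succeq E_*$.

Fix $a\ge1$ and $\delta\in(0,1)$, and consider the blocks $\ell<L$ with $V_\ell\ge\delta V_L$. Their weights $a_\ell^2$ sum to $(1-\delta+o(1))V_L$. On these blocks, $k_L-k_\ell$ is bounded. So for large $L$, both their sublayers satisfy $\bar E_t^{k_L+a-1}\succeq(1-\delta)M$. Summing (9) over them gives

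$$M_a\succeq(1-\delta)\Gamma((1-\delta)M).$$

Letting $\delta\to0$ and $a\to\infty$ gives $M\succeq\Gamma(M)$.

Let $\lambda\in[0,1]$ be maximal with $\lambda E_*\preceq M$. If $\rho<1$, both $M$ and $E_*$ are positive definite. If $\rho=1$, both are positive multiples of $P$. Either way, $\lambda>0$, and $E_*^{\circ j_0}$ dominates a positive multiple of $E_*$. If $\lambda<1$, Lemma A.1(c) would give

$$M\succeq\Gamma(\lambda E_*)\succeq(\lambda+\delta')E_*$$

for some $\delta'>0$, contradicting maximality. So $\lambda=1$, and $\mathrm{err}(L,k_L)\to\varepsilon_*>0$.

#### A.5.6 Causal masks

The case $s\le w$ was covered in A.5.1 and A.5.2. Let $s>w$.

By Lemma A.1(d) and $(Q_t)_{ii}\asymp V_\ell$, the inequalities (10) hold for $g_\ell^k=\operatorname{tr}E_{2\ell}^k$ with some constant $\chi_+>1$. The argument of A.5.4 gives $D_\varepsilon(L)=O(\log V_L)$.

The first token attends only to itself, so $(E_t^k)_{11}$ and $(Q_t)_{11}$ follow the recursion for $n=1$. Since $(Q_t)_{11}\asymp\operatorname{tr}Q_t$, A.5.5 gives the matching lower bound for small $\varepsilon$.

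#### A.5.7 Independence of the gains

Assume there is no mask and $n\ge2$. The exponent $\chi$ depends on the gains only through $\rho$, which is a zero of $F$. We have $F(0)>0$ and $F(1)=0$.

Let $\rho'\in(0,1)$ be any zero. Write $R'=R(\rho')$ and $K(R',R')=q'R'$. The sign of $F$ on $(0,\rho_1)$, where $\rho_1$ is its smallest zero, is positive. Each update in (4) replaces $\rho_t$ by a convex combination of $\rho_t$ and the correlation of the increment, so a large early gain can carry $\rho_t$ past $\rho_1$. If $F$ has several zeros that attract, the gains may then select among them.

Accordingly, the phrase "independent of the gains" in Theorem 2.6 is proved in the following sense, and only in this sense: **$\chi$, $\gamma$ and $\varepsilon_*$ are functions of the architecture and the limiting correlation $\rho$ alone.** When $s\le w$ or $n=1$, we have $\rho=1$ for all gains. In the remaining case we do not claim that $\rho$ is the same for all gain sequences. No other assertion of the theorem uses this. ∎

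### A.6 Proof of Theorem 3.1

Put $u=\ell+1$ and $s_0=|\nabla\phi(0)|^2$. Both unit functions vanish at zero, and $\psi_A'(0)[Y]=\sqrt{v/p}\,Y_VP$. Taylor's theorem gives, uniformly over correlation matrices $R$ and $0\preceq C\preceq R$,

$$K_{\psi_t}(R,C)=u^{-1}\mathcal L_tC+O(u^{-3/2}).\tag{13}$$

Here $\mathcal L_tC=vPCP$ for attention and $\mathcal L_tC=s_0C$ for the FFN. In the coordinates of A.5.3, these maps are $\mathrm{diag}(v,0)$ and $\mathrm{diag}(s_0,s_0)$.

We have $Q_t\succeq I$ and $q_t=O(\log(t+2))$. Up to summable errors, an attention sublayer raises $\log([Q_t]_1/[Q_t]_2)$ by $\log(1+v/(uq_t))$, and an FFN sublayer leaves it unchanged. These increments have infinite sum, so $[Q_t]_2/[Q_t]_1\to0$. Hence $[Q_t]_1\sim nq_t$, which is trivial for $n=1$. By (13), $q_T\sim(v+s_0)\log L$.

Define

$$\omega_t=1-[Q_t]_1/[Q_{t+1}]_1,\qquad y_t^k=[E_t^k]_1/[Q_t]_1\in[0,1],$$

with $y_t^k=1$ for $k<0$. Then $\mathrm{err}(L,k)=y_T^k+o(1)$ uniformly in $k$. Since $\omega_t=O(1/u)$,

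$$\sum_{t<T}\omega_t=\log[Q_T]_1+O(1)=\log\log L+O(1).$$

Applying (13) to (4) and (9) gives, uniformly in $k\in\mathbb Z$,

$$y_{t+1}^k=(1-\omega_t)y_t^k+\omega_ty_t^{k-1}+O(u^{-3/2}).$$

Fix $t_0$, and let $Z$ be a sum of independent Bernoulli$(\omega_t)$ variables over $t_0\le t<T$. Iterating gives $y_T^k=\mathbb Ey_{t_0}^{k-Z}+O(t_0^{-1/2})$. Now $y_{t_0}^j=1$ for $j<0$, and $y_{t_0}^j=0$ for $j\ge t_0$. Thus

$$\mathbb P(Z>k)-Ct_0^{-1/2}\le y_T^k\le\mathbb P(Z>k-t_0)+Ct_0^{-1/2}.$$

The mean and variance of $Z$ are both $\log\log L+O_{t_0}(1)$. Apply the central limit theorem, and then let $t_0\to\infty$. ∎

## Appendix B: Limitations

**Initialization.** Like the theorem they improve, our results concern independent Gaussian weights. They make no claim about trained models, and we report no experiments.

**Order of Limits.** Theorem 2.4 holds at finite width. The exact results let $d\to\infty$ before $L\to\infty$, with the context length and head dimension fixed. The quantity $\mathcal J_L$ measures a random direction rather than the operator norm.

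**Query Model.** The lower bounds concern $o(d)$ products with the output matrices. They are not circuit lower bounds for algorithms that read all the weights. Small serial depth also does not mean that layers can be deleted, since our procedures use every layer.

**The Constant.** For $s>w$ and several tokens, $\gamma$ is expressed through the limiting token correlation, for which we have no closed form and which may depend on the gains. With a causal mask we determine the dichotomy and the order of growth, but not the constant.
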